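# Learning from Discovered Edits: A Sharp Threshold at Recall One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

The logs of a deployed model can be turned into training data by sending some responses to a costly editor, who confirms or corrects them. Mirrokni et al. (2026) studied how to choose these responses and left open whether the discovered edits improve the next model. We settle a worst-case version of this question. Suppose the selection policy has a bounded confirmation rate and finds at least a fraction $\gamma$ of the current model's errors, with no assumption on which errors it misses. There is a sharp threshold at $\gamma=1/2$. Above it, repeated retraining on the edited log reaches error $\delta$ in a class of dimension $d$ with about $d\log(1/\delta)$ editor calls. At or below it, every learner needs $\Omega(d/\delta)$ calls in the worst case, as many as random labeling, even when both discovery errors tend to zero. When the editor is noisy or outside the class, the best approximation factor attainable with exponential savings is exactly $1/(2\gamma-1)$. We also determine the minimax editor cost across the transition, and show that every class of finite dimension has critical recall either $0$ or $1/2$. The positive result extends to stochastic generators and to learned selection policies.

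## 1 Introduction

Many AI systems are improved in a loop. A model is deployed, a cheap detector flags responses that look wrong, an editor repairs them, and a new model is trained on the result. Editor calls are scarce, so the loop is worthwhile only if it uses fewer of them than labeling prompts at random.

Mirrokni, Kiyani, Pappas, and Hassani (2026) formalize the selection step as *edit discovery*. They measure a policy by its confirmation rate among selected interactions (Type-I error) and its edit rate among skipped interactions (Type-II error). Their response model stays fixed, and they list the downstream value of the discovered edits as future work.

That value is not automatic. A detector may catch mistakes peculiar to one model and overlook mistakes that most candidate models share. The overlooked responses stay in the log and look correct. Retraining can then remove the detected errors, keep the hidden ones, and introduce new ones. This raises the question:

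> *How good must edit discovery be before the edits it finds are worth more than random labels?*

The answer is that the policy must find more edits than it misses. For a policy that selects a fraction $s$ of interactions, this condition reads

$$s\,(1-\mathrm{Err}_{\mathrm I})>(1-s)\,\mathrm{Err}_{\mathrm{II}}.$$

Any fixed relative margin in this inequality gives exponential savings. Equality gives none in the worst case.

**Contributions.**

- We prove the threshold at recall $1/2$, together with the exact approximation factor $1/(2\gamma-1)$ for arbitrary editors (Theorem 1). The lower bounds hold even when the learner knows the selection policy and may query any prompt.
- We determine the minimax number of editor calls for finite classes, uniformly in recall and target accuracy (Theorem 2).
- We identify the classes for which the threshold is necessary. They are exactly those with infinite dual Helly number (Theorem 3).
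- We show that empirical risk minimization on the edited log attains the threshold and the approximation factor. The method extends to stochastic generators and to a small learned edit detector (Theorem 4 and Corollary 5).

## 2 Related Work

**Edit discovery and training on model outputs.** Mirrokni et al. (2026) characterize the population-optimal selection policy and control an online Type-I error. Feng et al. (2025) analyze verifier-filtered synthetic data in Gaussian mixture models, and Amin et al. (2025) study curated synthetic data through boosting. Rajput et al. (2026) model the error floor caused by a verifier with a static blind region. We allow the blind region to change arbitrarily with the model, and our lower bounds apply to all learners.

**Learning from counterexamples.** Worst-case counterexamples are useful when the learner may submit majority votes (Angluin, 1988; Balcan and Hanneke, 2012). Angluin's singleton example shows that they can be useless when it must submit members of the class. That example is the seed of our lower bounds. Angluin and Dohrn (2017) show that *random* counterexamples remove the obstacle, and Braverman et al. (2026) extend this to generators that treat hypothesis and target symmetrically. Our Theorem 2 adapts their exchange of hypothesis and target to generators that need not be symmetric. Głuch and Urbanke (2021) and Rajaraman et al. (2026) obtain $d\,\mathrm{polylog}(1/\delta)$ bounds by boosting, using random counterexamples and an exact verifier, respectively. Both assumptions correspond to recall one.

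**Active and proper learning.** Without a detector, active learning can require as many labels as passive learning (Hanneke and Yang, 2015). Zhang and Chaudhuri (2015) save strong labels by learning where a weak labeler errs, using a detector with very few false negatives. The dual Helly number and its relatives govern proper learning (Hellerstein et al., 1996; Balcázar et al., 2002; Bousquet et al., 2020). The upper bound in Theorem 3 adapts the halving argument from that literature.

## 3 Fundamentals of Learning from Edits

We first define the learning problem and then characterize its editor cost. All proofs are in Appendix A.

### 3.1 Problem Formulation

Let $\mathcal X$ be the prompt space and $\mathcal Y$ a finite answer space. Prompts follow a known distribution $D$ with finite support, such as the uniform distribution on a large unlabeled log. No bound depends on the size of this support. The editor's answer $Y$ has an unknown conditional law given $X$.

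**Models.** Let $\mathcal H$ be a class of functions $h:\mathcal X\to\mathcal Y$. Its *dimension* $d$ is the VC dimension of the sets $\{(x,y):h(x)\ne y\}$. For binary answers this is the usual VC dimension. Under $h$, the response is $\widetilde Y=h(X)$ and the edit indicator is $A=\mathbf 1\{Y\neq\widetilde Y\}$. Write

$$\mathrm{err}(h)=\Pr[A=1],\qquad \mathrm{OPT}=\min_{h\in\mathcal H}\mathrm{err}(h).$$

The editor is *realizable* if $Y=h^\star(X)$ for some $h^\star\in\mathcal H$.

**Selection policy and discovery errors.** A policy $\pi$ selects an interaction with probability $\pi(X,\widetilde Y)$, independently of $Y$ given $(X,\widetilde Y)$. Let $S$ be the selection indicator. The selected, found, and missed masses are

$$s=\Pr[S=1],\qquad f=\Pr[A=1,S=1],\qquad m=\Pr[A=1,S=0].$$

Thus $\mathrm{Err}_{\mathrm I}=1-f/s$ and $\mathrm{Err}_{\mathrm{II}}=m/(1-s)$, and the *recall* is $f/(f+m)$. Fix $\varepsilon\in(0,1)$ and $\gamma\in(0,1]$. We call $\pi$ **$(\varepsilon,\gamma)$-reliable for $h$** if

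$$f\ge(1-\varepsilon)s\qquad\text{and}\qquad f\ge\gamma\,\mathrm{err}(h).\tag{1}$$

> **Learning from Discovered Edits (LDE).** Fix a target error $\delta\in(0,1/8]$. Each round has three steps.
>
> 1. **Deployment.** The learner chooses $h_t\in\mathcal H$.
> 2. **Selection.** The environment announces a policy $\pi_t$, which may depend on the history and on the editor's law. If $\mathrm{err}(h_t)>\delta$, the policy must be $(\varepsilon,\gamma)$-reliable for $h_t$.
> 3. **Feedback.** The learner makes one or more editor calls. A *selected call* returns a fresh draw of $(X,\widetilde Y,Y)$ given $S=1$, or nothing if $s=0$. A *direct call* returns a fresh editor answer to a prompt of the learner's choice.
>
> The learner knows $\mathcal H,D,\varepsilon,\gamma,\delta$. It solves LDE if, in every admissible environment, it outputs a predictor of error at most $\delta$ with probability at least $2/3$.

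**Editor cost.** Each call costs one unit. Only a random subsample of the selected interactions reaches the editor, and recall is measured before this subsampling. High recall is therefore compatible with a small budget.

### 3.2 The Recall Threshold

**Theorem 1 (Recall threshold).** *Fix $\varepsilon$, $\gamma$, and $\omega\in[0,1]$, and consider editors with $\mathrm{OPT}\le\omega\delta$.*

*(i) If $\omega<2\gamma-1$, then for every class of dimension $d$, LDE can be solved with output in $\mathcal H$ using*

$$O\big((d+\log\log(1/\delta))\log(1/\delta)\big)$$

*selected calls. The constant depends only on $\varepsilon,\gamma,\omega$.*

*(ii) If $\omega>2\gamma-1$, then for every $d\ge1$ and all sufficiently small $\delta$, there are a binary class of dimension at most $d$ and a distribution $D$ for which every learner with output in $\mathcal H$ needs at least $d/(56\delta)$ calls.*

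*(iii) If $\gamma\le1/2$, the same lower bound holds for realizable editors and for learners that may output any predictor.*

Random labeling solves the binary realizable problem with $O(d/\delta)$ calls (Hanneke, 2016). Recall $1/2$ therefore saves at most a constant factor in the worst case, while every fixed larger recall saves exponentially. Parts (i) and (ii) locate the error level at which the savings end, namely $\mathrm{OPT}/(2\gamma-1)$.

The lower bounds use a single fixed policy. It thresholds the edit probability computed under a uniformly random target, so it has the form that Mirrokni et al. (2026) identify as optimal for discovery. On every model with error above $\delta$, it has $\mathrm{Err}_{\mathrm I}\le8d\delta$ and $\mathrm{Err}_{\mathrm{II}}\le4\delta$. Both discovery errors can thus tend to zero while the editor cost remains that of random labeling.

### 3.3 Optimal Editor Cost

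To describe the transition itself, define

$$\nu=(1-\varepsilon)\Big(2-\frac1\gamma\Big).$$

When both inequalities in (1) are tight, $\nu=(f-m)/s$, the excess of found over missed edits per selected interaction. Let $N^\star$ be the number of calls needed to solve realizable LDE, in the worst case over $D$ and over classes with at most $M$ models.

**Theorem 2 (Minimax editor cost).** *Let $u=\max\{\nu,\delta\}$ and $M\ge8/u$. Then*

$$\frac{\varepsilon^2}{1100}\cdot\frac{\ln M}{u\ln(8/u)}\;\le\;N^\star\;\le\;96\cdot\frac{\ln M}{u\ln(8/u)}.$$

For $\varepsilon$ bounded away from zero, the bounds match up to constants for all $\gamma$ and $\delta$. The two discovery errors then affect the worst-case cost only through $\nu$, and edit discovery helps exactly when $\nu\gg\delta$.

### 3.4 Which Classes Need Recall Above One Half?

Call a set of prompt–answer pairs *consistent* if some model in $\mathcal H$ fits all of them. The *dual Helly number* of $\mathcal H$ is the least $r$ such that every finite inconsistent set has an inconsistent subset of size at most $r$. It is infinite if no such $r$ exists. For fixed $\varepsilon$, say that recall $\gamma$ *suffices* for $\mathcal H$ if realizable LDE can be solved with $\mathrm{polylog}(1/\delta)$ calls as $\delta\to0$, uniformly over $D$.

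**Theorem 3 (Dichotomy).** *Let $\mathcal H$ have finite dimension. If its dual Helly number is finite, every $\gamma>0$ suffices. Otherwise, $\gamma$ suffices if and only if $\gamma>1/2$, and every $\gamma\le1/2$ requires $\varepsilon/(12\delta)$ calls along a sequence $\delta\to0$.*

No class has critical recall strictly between $0$ and $1/2$. Halfspaces in fixed dimension belong to the first case, by Helly's theorem. Intersections of two halfplanes already belong to the second (Appendix A.4).

## 4 Retraining on the Edited Log

The positive part of Theorem 1 is attained by a simple procedure. It keeps the model's own response on skipped interactions, uses the editor's answer on selected ones, and fits a new model to the result.

### 4.1 RELOG Update

The logged answer $\widehat Y$ equals $Y$ if $S=1$ and $\widetilde Y$ otherwise. Let $g_t$ be the law of $(X,\widehat Y)$ in round $t$. Its skipped part is known without calling the editor. From $n$ selected calls we form

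$$\widehat g_t(E)=\Pr[S=0,\,(X,\widetilde Y)\in E]+\frac{s_t}{n}\sum_{i=1}^n\mathbf 1\{(X_i,Y_i)\in E\}\tag{2}$$

for $E\subseteq\mathcal X\times\mathcal Y$, and retrain:

$$h_{t+1}\in\arg\min_{h\in\mathcal H}\ \widehat g_t\big(\{(x,y):h(x)\ne y\}\big).\tag{3}$$

We call this procedure RELOG (*Retraining on the Edited Log*). For a margin $\tau\in(0,2\gamma-1]$ and a failure probability $\beta\in(0,1/2]$, it uses

$$K=\Big\lceil\frac2\tau\ln\frac1\delta\Big\rceil,\qquad \kappa=\frac{\tau(1-\varepsilon)}{24},\qquad n=\Big\lceil C\,\frac{d+\ln(K/\beta)}{\kappa^2}\Big\rceil,$$

where $C$ is a universal constant. Let $\widehat p_t$ be the fraction of the $n$ calls that produce an edit. RELOG returns $h_t$ early if

$$s_t=0,\qquad\text{or}\qquad \widehat p_t+\kappa<1-\varepsilon,\qquad\text{or}\qquad s_t(\widehat p_t+\kappa)\le\gamma\delta.\tag{4}$$

Otherwise it returns $h_{K+1}$. Appendix B gives pseudocode.

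**Stochastic generators.** The same loop applies when $\mathcal H$ is a compact class of conditional distributions $h(y\mid x)$ and the editor represents some $h^\star\in\mathcal H$. The model draws $\widetilde Y\sim h(\cdot\mid X)$. The editor keeps it with probability $\min\{1,h^\star(\widetilde Y\mid X)/h(\widetilde Y\mid X)\}$. Otherwise it draws $Y$ proportionally to $(h^\star-h)_+(\cdot\mid X)$.

This is the maximal coupling used in speculative decoding (Leviathan et al., 2023). Identifying each model with its joint law on $\mathcal X\times\mathcal Y$, we have $(X,Y)\sim h^\star$ and $\mathrm{err}(h)=\mathrm{TV}(h,h^\star)$.

In this setting, let $d$ be the VC dimension of the family $\mathcal A$ of sets $\{(x,y):h(y\mid x)>h'(y\mid x)\}$, for $h,h'\in\mathcal H$. Replace (3) by the minimum-distance estimate of Yatracos (1985):

$$h_{t+1}\in\arg\min_{h\in\mathcal H}\|h-\widehat g_t\|_{\mathcal A},\qquad\|\mu\|_{\mathcal A}=\sup_{E\in\mathcal A}|\mu(E)|.\tag{5}$$

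**Theorem 4 (Retraining guarantee).** *Let $\gamma>1/2$ and $\mathrm{OPT}\le(2\gamma-1-\tau)\delta$. In both the deterministic and the stochastic setting, RELOG makes at most $Kn$ calls and, with probability at least $1-\beta$, returns a model of error at most $\delta$.*

The proof rests on the inequality

$$\mathrm{err}(h_{t+1})\le\mathrm{OPT}+2m_t+2s_t\kappa.\tag{6}$$

Missed edits are charged twice, because they can make a bad model look better and the best model look worse. The sampling error is multiplied by $s_t$, and Type-I control keeps $s_t$ proportional to the current error. A fixed number of calls therefore reduces the error by a fixed factor at every scale.

### 4.2 Learning the Selection Policy

The policy need not be supplied by an environment. It can be learned from a small family, such as thresholded linear probes on a frozen representation.

**Corollary 5 (Learned detectors).** *In the deterministic setting of Theorem 4, suppose that only direct calls are available. Let $\mathcal V$ be a known class of $\{0,1\}$-valued policies with VC dimension at most $d_0$, where $d_0\ge1$. Suppose every $h\in\mathcal H$ with error above $\delta$ has an $(\varepsilon,\gamma)$-reliable policy in $\mathcal V$. Then error $\delta$ is attainable with probability $2/3$ using*

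$$O\Big(\frac{d_0}{\delta}\log^2\frac1\delta+d\log\frac1\delta\Big)$$

*calls, with a constant depending only on $\varepsilon$ and $\tau$.*

The factor $1/\delta$ now multiplies the dimension of the detector, which may be far smaller than that of the model. At $\gamma=1/2$, the construction for Theorem 1(iii) forces $\Omega(d/\delta)$ calls even when $\mathcal V$ contains a single policy.

## 5 Conclusion and Limitations

In the worst case, the downstream value of edit discovery is governed by the excess of found edits over missed edits. This gives a concrete target for selection methods. In the main experiments of Mirrokni et al. (2026), the representation-based score has recall above $1/2$ in six of eight model–dataset pairs, and direct LLM selection does so in two. Those experiments use a fixed response model, so they do not test the retraining loop.

Our results are theoretical, and a detector with benign blind spots can be useful below the threshold. We assume that reliability persists as the model changes, and only for models in $\mathcal H$. If it also held for majority votes, the halving argument in Appendix A.4 would work at any positive recall. The editor has a target answer or answer distribution, which excludes editors who accept every response from an arbitrary set. Finally, RELOG needs an optimization oracle, and the learner attaining Theorem 2 is not computationally efficient. Whether retraining can attain the optimal dependence on $2\gamma-1$ remains open.

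## Appendix A. Proofs

### A.1 Preliminaries

Write $\Delta(h,h')=\Pr_{X\sim D}[h(X)\neq h'(X)]$. We use two published facts about a family of sets with VC dimension at most $d$, where $d\geq 1$, under any probability measure $P$.

**Relative approximation (Li et al., 2001).** Let $q,\zeta,\beta\in(0,1/2]$. A sample of size $C(d\ln(1/q)+\ln(1/\beta))/(\zeta^2q)$ has, with probability at least $1-\beta$, an empirical measure $\widehat P$ satisfying

$$|\widehat P(E)-P(E)|\le\zeta\max\{P(E),q\}\quad\text{for every }E\text{ in the family}.\tag{7}$$

**Covering (Haussler, 1995).** For $q\in(0,1]$, some subfamily of size at most $(C/q)^d$ approximates every member to within symmetric difference of mass $q$.

The lower bounds in Theorems 1 and 2 share a construction. The prompts are $([L]\times[b])\cup\{*\}$, and the answers are $\{0,\dots,a\}$. A word $c\in([b]\times[a])^L$ defines a model by

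$$h_c(i,j)=\ell\ \text{ if }c_i=(j,\ell),\qquad h_c=0\ \text{ elsewhere}.$$

Thus $h_c$ has exactly one nonzero answer in each row $i$. The policy $\pi^\lambda$ selects nonzero responses with probability one and zero responses with probability $\lambda$.

**Lemma 6.** *Let $\mathcal C$ be a set of words, any two of which agree in fewer than $k$ coordinates. Fix $D$, $\lambda$, and $\rho$. Suppose the policy is always $\pi^\lambda$, and the editor returns $h_c(x)$ with probability $\rho$ and $0$ otherwise. If a learner with $n$ calls identifies each $c\in\mathcal C$ with probability at least $2/3$, then*

$$\tfrac23|\mathcal C|\le z^{-k}\exp(azn)\qquad\text{for every }z\in(0,1].$$

*Proof.* The law of a selected prompt does not depend on $c$. Every call can therefore be simulated by one noiseless direct call and independent randomness. By averaging, some deterministic learner with at most $n$ noiseless direct calls identifies at least $\frac23|\mathcal C|$ words.

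We may assume that this learner never repeats a prompt. Nonzero answers then come from different rows, so $k$ of them determine $c$. Let the learner stop and output $c$ when this happens. Pad its sequence of answers with zeros to length $n$. The output is a function of this string, which has at most $k$ nonzero entries. The number of possible outputs is at most

$$\sum_{j\le k}\binom nj a^j\le z^{-k}(1+az)^n\le z^{-k}\exp(azn).\qquad\square$$

### A.2 Proof of Theorem 1

Part (i) is Theorem 4 with $\tau=2\gamma-1-\omega$ and $\beta=1/3$.

**Construction.** By Bertrand's postulate, choose a prime $b\in[1/(8\delta),1/(4\delta)]$. Assume $8d\delta<\min\{\varepsilon,1/2\}$. Set $a=1$, $L=b$, and $k=d$, and let $\mathcal C$ consist of the evaluation vectors of polynomials of degree less than $d$ over $\mathbb F_b$. Then $|\mathcal C|=b^d$, and distinct words agree in fewer than $d$ rows.

The class $\mathcal H=\{h_c:c\in\mathcal C\}$ has dimension at most $d$. Indeed, shattering $d+1$ prompts would give two distinct models that both equal $1$ on the same $d$ prompts.

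For a scale $\sigma\le2\delta$ chosen below, give every prompt $(i,j)$ mass $\sigma/b$. These masses sum to $b\sigma\le1/2$, and $*$ receives the rest. Use the policy $\pi^0$ and the editor of Lemma 6.

The target $h_c$ has error $\sigma(1-\rho)$. Consider another model, whose word agrees with $c$ in a fraction $\alpha<d/b\le8d\delta$ of the rows. In an agreeing row, its nonzero response is edited with probability $1-\rho$. In any other row, its nonzero response is always edited, and its zero response at the target's position is edited with probability $\rho$. Hence

$$s=\sigma,\qquad f=\sigma(1-\alpha\rho),\qquad m=\sigma\rho(1-\alpha).$$

The Type-I error is $\alpha\rho\le8d\delta\le\varepsilon$, and the Type-II error is at most $\sigma/(1-\sigma)\le4\delta$. Since $m\le\rho f$, the recall is at least $1/(1+\rho)$. The model's error is at least $\sigma(1+\rho)(1-\alpha)$.

**Part (iii).** Take $\rho=1$ and $\sigma=2\delta$. The editor is realizable, and $\pi^0$ is $(\varepsilon,1/2)$-reliable for every model other than the target. Distinct models are at distance $4\delta(1-\alpha)>2\delta$. Any predictor with error at most $\delta$ therefore identifies $c$.

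**Part (ii).** By (iii), and since $\omega\le1$, we may assume $1/2<\gamma<1$. Take

$$\rho=\frac{1-\gamma}{\gamma},\qquad \xi=\min\Big\{2,\frac{\omega}{2\gamma-1}\Big\}>1,\qquad\sigma=\xi\gamma\delta.$$

The target has error $\xi(2\gamma-1)\delta\le\omega\delta\le\delta$, so reliability is not required for it. On every other model, the recall is at least $\gamma$ and the error is at least $\xi\delta(1-8d\delta)$. This exceeds $\delta$ for small $\delta$. A successful output in $\mathcal H$ must therefore be $h_c$.

**Counting calls.** In both cases, Lemma 6 with $z=2/b$ gives $\frac23\le2^{-d}\exp(2n/b)$. Consequently,

$$n\ge\frac b2\Big(d\ln2-\ln\frac32\Big)\ge\frac{bd}{2}\ln\frac43\ge\frac d{56\delta}.\qquad\square$$

### A.3 Proof of Theorem 2

**Upper bound.** An environment consists of a target and a rule for choosing policies. Fix a finitely supported prior on environments. We construct a learner that ignores the announced policies. Let $\mu$ be the current posterior of $h^\star$, given its deployments and calls. Put $\theta=u/8$. For each prompt $x$, let $y_0(x)$ be the most likely answer under $\mu$, and define

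$$q(x)=\mu\{h:h(x)\ne y_0(x)\},\qquad R=\Pr_{h,h'\sim\mu}[\Delta(h,h')>\delta],$$

where $h$ and $h'$ are independent. The learner acts as follows.

1. If $R\le1/4$, stop and output a draw from $\mu$. This fails with conditional probability $R$.
2. Otherwise, if $q(x)\ge\theta$ for some $x$ in the support of $D$, make a direct call at $x$.
3. Otherwise, deploy a fresh draw $h\sim\mu$ and make one selected call.

We claim that each call reduces the entropy of $\mu$ by at least $\theta\ln(1/\theta)$ in expectation.

In case 2, the reduction is the entropy of the answer. If $q(x)\le1/2$, this is at least the binary entropy of $\theta$. If $q(x)>1/2$, it is at least $\ln2$. Both bounds exceed $\theta\ln(1/\theta)$.

In case 3, $\mathbb E\,\Delta(h,h')\le2\,\mathbb E\,q(X)<u/4$. Since $R>1/4$, Markov's inequality gives $u>\delta$. Hence $u=\nu$. For a pair with $\Delta(h,h')>\delta$, define

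$$w(h,h')=\Pr[h'(X)=y_0(X)\mid h(X)\ne h'(X)].$$

Two different answers cannot both equal $y_0(X)$, so

$$w(h,h')+w(h',h)\le1.\tag{8}$$

Suppose $h$ is deployed and $h'$ is the target. The found edits with $Y=y_0(X)$ have mass at most $w(h,h')\Delta(h,h')$, which is at most $w(h,h')f/\gamma$ by (1). For every reliable policy,

$$\Pr[Y\ne y_0(X)\mid S=1]\ge\frac fs\Big(1-\frac{w(h,h')}{\gamma}\Big)_+\ge(1-\varepsilon)\Big(1-\frac{w(h,h')}{\gamma}\Big).$$

Given the history, the deployed model and the target are independent draws from $\mu$. The event $\Delta(h,h')>\delta$ is symmetric in them. Averaging over the two orders and using (8), the call returns $Y\neq y_0(X)$ with probability at least

$$R(1-\varepsilon)\Big(1-\frac1{2\gamma}\Big)=\frac{R\nu}{2}\ge\theta.$$

On this event, the new posterior $\mu'$ is supported on a set of $\mu$-mass less than $\theta$. Thus $\mathrm{KL}(\mu'\|\mu)\ge\ln(1/\theta)$. The expected entropy reduction equals $\mathbb E\,\mathrm{KL}(\mu'\|\mu)$, and the divergence is always nonnegative. This proves the claim.

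The initial entropy is at most $\ln M$, so the expected number of calls is at most $B=\ln M/(\theta\ln(1/\theta))$. Abort if more than $12B$ calls are needed. By Markov's inequality, the total failure probability is at most $1/12+1/4=1/3$.

There are finitely many deterministic learners that ignore the policies, use at most $12B$ calls in the support of $D$, and output a member of $\mathcal H$. We have bounded the optimal failure probability for every finitely supported prior. By the minimax theorem, one mixture of these learners fails with probability at most $1/3$ in every environment. Finally, $12B=96\ln M/(u\ln(8/u))$.

**Lower bound.** Set

$$a=\Big\lceil\frac{6\mathrm e}{\varepsilon}\Big\rceil,\qquad b=1+\Big\lfloor\frac{\varepsilon}{8u}\Big\rfloor,\qquad k=\Big\lfloor\frac{\ln M}{\ln(2b)}\Big\rfloor,\qquad L=\Big\lceil\frac{2k}{\varepsilon}\Big\rceil.$$

Since $2b\le8/u\le M$, we have $k\ge1$ and $k\ge\ln M/(2\ln(8/u))$. Also $a\le18/\varepsilon$ and $L\le3k/\varepsilon$.

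Choose words greedily so that any two agree in fewer than $k$ coordinates. Each choice excludes at most $\binom Lk(ab)^{L-k}$ words. The number chosen is therefore at least

$$\frac{(ab)^k}{\binom Lk}\ge\Big(\frac{ab\varepsilon}{3\mathrm e}\Big)^k\ge(2b)^k.$$

Keep exactly $(2b)^k\le M$ of them. Let $D$ be uniform on $[L]\times[b]$, let $\rho=1$, and use $\pi^\lambda$ with $\lambda=(2\gamma-1)_+$.

Consider a model other than the target. In each row where their words differ, there are two possibilities. If the nonzero positions coincide, there is one error and it is selected. Otherwise there are two errors, selected with probabilities $1$ and $\lambda$. The recall is therefore at least $(1+\lambda)/2\ge\gamma$.

At least a fraction $1-\varepsilon/2$ of the rows differ, so $f\ge(1-\varepsilon/2)/b$. Using $(1-\varepsilon)\lambda\le u$, we get

$$(1-\varepsilon)s=(1-\varepsilon)\frac{1+\lambda(b-1)}b\le\frac{1-\varepsilon+\varepsilon/8}{b}\le f.$$

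The policy is thus reliable. Since $b\le1+1/(8\delta)\le1/(4\delta)$, distinct models are at distance greater than $1/(2b)\ge2\delta$. A successful learner therefore identifies the target. Lemma 6 with $z=1/b$ gives $\frac23\le2^{-k}\exp(an/b)$, and hence

$$n\ge\frac{kb}{a}\ln\frac43\ge\frac{\varepsilon^2}{1100}\cdot\frac{\ln M}{u\ln(8/u)}.\qquad\square$$

### A.4 Proof of Theorem 3

**Finite dual Helly number.** Let $r\ge2$ bound the dual Helly number. Apply the covering bound to the sets $\{(x,y):h(x)\neq y\}$ under $D\times\mathrm{Unif}(\mathcal Y)$. This gives a $\delta^2$-cover $G\subseteq\mathcal H$ in the distance $\Delta$, with $\ln|G|=O(d\ln(|\mathcal Y|/\delta))$.

Start with $V=G$ and run $n=\lceil6(r\ln|G|+1)/(1-\varepsilon)\rceil$ rounds, aborting if $V$ becomes empty. Call a pair $(x,y)$, with $x$ in the support of $D$, *popular* if more than a fraction $1-1/r$ of $V$ fits it. By a union bound, any $r$ popular pairs are fitted by some member of $V$. Hence some $h\in\mathcal H$ fits all popular pairs.

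Deploy this $h$ and make one selected call. If $s<\gamma\delta$, ignore the answer. Otherwise remove from $V$ the models that disagree with it. At the end, output the model deployed in a uniformly random round.

An edit is never a popular pair, so each edit that is not ignored removes at least a fraction $1/r$ of $V$. There are at most $r\ln|G|+1$ such edits. By (1), each round with $\mathrm{err}(h)>\delta$ produces one with probability at least $1-\varepsilon$. The expected number of these rounds is therefore at most $n/6$.

Fix a member of $G$ within $\delta^2$ of the target. In any round, it is removed with probability at most $\delta^2/(\gamma\delta)$. The probability of aborting is thus at most $n\delta/\gamma$, which is below $1/6$ for small $\delta$. The learner succeeds with probability at least $2/3$ using $O(\log(1/\delta))$ calls.

**Infinite dual Helly number.** Every $\gamma>1/2$ suffices by Theorem 1(i). For the converse, take a minimal inconsistent set $\{(x_j,y_j)\}_{j=1}^N$, where $N\ge3$ can be arbitrarily large. By minimality, its prompts are distinct, and for each $i$ some model $h_i$ fits all pairs except the $i$-th.

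Let $D$ be uniform on these prompts and let $\delta=1/(2N)$. Let the target be $h_i$ for a uniformly random $i$. A successful output agrees with $h_i$ on all $N$ prompts, so it identifies $i$.

For a deployed $h$, the set $J=\{j:h(x_j)\ne y_j\}$ is nonempty. Every $j\in J\setminus\{i\}$ is an error. If $|J|\ge1/\varepsilon$, let the policy select all of $J$. Otherwise let it select exactly the errors in $J$. In both cases, $f\ge(1-\varepsilon)s$. The only error that can be missed is $x_i$. This happens only when $i\notin J$, in which case $|J|\ge1$ errors are found. The policy is thus $(\varepsilon,1/2)$-reliable.

Fix the randomness of the learner and of the selected draws. Run the learner for at most $n$ calls against a fictitious environment that always selects $J$ and answers $y_j$ at $x_j$. Call an index *touched* if its prompt is sent to the editor, or if it lies in a deployed set $J$ with $|J|<1/\varepsilon$. Each round contains a call, so at most $n(1+1/\varepsilon)$ indices are touched.

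For every untouched $i$, the real run coincides with the fictitious one. Its output is correct for at most one such $i$. Success probability $2/3$ therefore requires $1+n(1+1/\varepsilon)\ge2N/3$. This gives $n\ge\varepsilon N/6=\varepsilon/(12\delta)$. $\square$

**Intersections of two halfplanes.** Let $N=2k+1$ with $k\ge2$. Label the vertices $v_j$ of a regular $N$-gon on the unit circle with $0$. Label the midpoints $(v_j+v_{j+k})/2$ with $1$, taking indices modulo $N$.

The vertices in a halfplane are consecutive, so a halfplane that avoids all midpoints contains at most $k$ vertices. Two such halfplanes cannot cover all vertices, and the labeled set is inconsistent.

The midpoints have norm $\cos(\pi k/N)<\cos(\pi(k-1)/N)$, so any $k$ consecutive vertices can be separated from all of them by a line. Deleting any one vertex therefore makes the set consistent. Every inconsistent subset contains all $N$ vertices, and the dual Helly number is infinite.

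### A.5 Proof of Theorem 4

Condition on the history in a round with $s_t>0$, and put $p_t=f_t/s_t$. Let $\mathcal E$ be the family of error sets in the deterministic setting, and $\mathcal A$ in the stochastic setting. Apply (7) with $q=1/2$ and $\zeta=\kappa$ to the selected calls, and apply Hoeffding's inequality to $\widehat p_t$. By a union bound, with probability at least $1-\beta$ every such round satisfies

$$|\widehat p_t-p_t|\le\kappa,\qquad\sup_{E\in\mathcal E}|\widehat g_t(E)-g_t(E)|\le s_t\kappa.$$

We work on this event.

**One update.** Let $P$ be the law of $(X,Y)$. The logged answer differs from $Y$ exactly on missed edits, so $\mathrm{TV}(g_t,P)\le m_t$. Therefore

$$\sup_{E\in\mathcal E}|\widehat g_t(E)-P(E)|\le m_t+s_t\kappa.$$

In the deterministic setting, the objective in (3) is thus within $m_t+s_t\kappa$ of $\mathrm{err}(h)$ for every $h$. Comparing its minimizer with an optimal model proves (6). In the stochastic setting, $P=h^\star$, and the triangle inequality and (5) give

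$$\mathrm{TV}(h_{t+1},h^\star)=\|h_{t+1}-h^\star\|_{\mathcal A}\le2\|h^\star-\widehat g_t\|_{\mathcal A}\le2m_t+2s_t\kappa.$$

This is again (6).

**Early stopping.** If $\mathrm{err}(h_t)>\delta$, then (1) gives $p_t\ge1-\varepsilon$ and $s_tp_t>\gamma\delta$. None of the conditions in (4) can hold. Hence every model returned early has error at most $\delta$.

**Contraction.** Put $e_t=\max\{\mathrm{err}(h_t),\delta\}$, and suppose RELOG does not stop in round $t$. Then

$$p_t\ge1-\varepsilon-2\kappa\ge\frac{1-\varepsilon}2,\qquad f_t>\gamma\delta-2s_t\kappa.$$

The first inequality gives $s_t=f_t/p_t\le2e_t/(1-\varepsilon)$. We also have

$$m_t\le(1-\gamma)e_t+2s_t\kappa.$$

If $\mathrm{err}(h_t)>\delta$, this follows from (1). Otherwise it follows from $m_t\le\delta-f_t$ and the lower bound on $f_t$. Substituting into (6),

$$\begin{aligned}
\mathrm{err}(h_{t+1})&\le(2\gamma-1-\tau)e_t+2(1-\gamma)e_t+6s_t\kappa\\
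&\le\Big(1-\tau+\frac{12\kappa}{1-\varepsilon}\Big)e_t=\Big(1-\frac\tau2\Big)e_t.
\end{aligned}$$

By induction, $e_{K+1}\le\max\{\delta,(1-\tau/2)^K\}=\delta$. $\square$

### A.6 Proof of Corollary 5

Put $\zeta=\tau/100$. In each round, make direct calls on fresh prompts drawn from $D$. Use them to estimate $\mathrm{err}(h_t)$, and to estimate $s$ and $f$ for every policy in $\mathcal V$. Each of these three families of events has VC dimension at most $d_0$.

There will be $O(\log(1/\delta))$ rounds. By (7) with $q=\delta$, a total of $O(d_0\log(1/\delta)/\delta)$ calls per round ensures the following with probability at least $5/6$: in every round, each true value $v$ is estimated within $\zeta\max\{v,\delta\}$.

Choose a policy whose estimates satisfy

$$\widehat f\ge(1-4\zeta)\gamma\,\widehat{\mathrm{err}}(h_t),\qquad\widehat f\ge(1-4\zeta)(1-\varepsilon)\widehat s,$$

or an arbitrary policy if there is none.

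Suppose $\mathrm{err}(h_t)>\delta$. A reliable policy has $s\ge f>\delta/2$, so its estimates have relative error at most $2\zeta$ and it passes the test. Conversely, any policy that passes has $\widehat f\ge\delta/3$, and hence $s\ge f\ge\delta/4$. Its estimates have relative error at most $4\zeta$. Its true recall and precision therefore satisfy

$$\frac f{\mathrm{err}(h_t)}\ge(1-12\zeta)\gamma\ge\gamma-\frac\tau4,\qquad\frac fs\ge(1-12\zeta)(1-\varepsilon)\ge\frac{1-\varepsilon}2.$$

A selected call for a known policy can be simulated by one direct call. Apply Theorem 4 with tolerance $(1+\varepsilon)/2$, recall $\gamma-\tau/4$, margin $\tau/2$, and $\beta=1/6$. The condition on $\mathrm{OPT}$ is unchanged. Adding the calls over all rounds gives the stated bound. $\square$

## Appendix B. RELOG Pseudocode

**Require:** $\mathcal H$, $D$, parameters $\varepsilon,\gamma,\delta,\tau,\beta$, and any initial model $h_1\in\mathcal H$.

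1. Set $K$, $\kappa$, and $n$ as in Section 4.1.
2. For $t=1,\dots,K$:
   - Deploy $h_t$, receive $\pi_t$, and compute $s_t$.
   - Make $n$ selected calls and record the edit fraction $\widehat p_t$.
   - If (4) holds, return $h_t$.
   - Form $\widehat g_t$ by (2).
   - Compute $h_{t+1}$ by (3), or by (5) for stochastic generators.
3. Return $h_{K+1}$.
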